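# On False Lock of the NIC Algorithm for Subspace Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract—The NIC algorithm adds a leakage factor α to the PAST iteration in order to obtain an orthonormal basis of a principal subspace. We show that in tracking, leakage can destroy convergence altogether. For every leakage factor and forgetting factor strictly between zero and one, we construct periodic four-dimensional data whose covariance matrix has the same two-dimensional principal subspace at all times, with an arbitrarily large eigenvalue gap. From an open set of initial matrices, the algorithm permanently loses one principal direction. If general covariance sequences are allowed and the dimension is large, a random start can lose all but one of the principal directions with probability arbitrarily close to one. The data are tailored to α, and the results concern the exact iteration without projection approximation. We also settle the 2004 conjecture of Hua and Chen: for a constant positive definite covariance matrix, it holds if and only if the principal eigenvalues are all equal.**

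## I. Introduction

A subspace tracker updates a basis of the principal subspace while the covariance matrix changes. The "novel information criterion" (NIC) algorithm of Miao and Hua [1] is one of the power-based trackers surveyed in [2]. It averages the previous estimate with a step of the PAST algorithm [3], and the weight α of that step is called the leakage factor. For α = 1, the subspace follows the power method. As α tends to zero, it follows a gradient flow studied in [1] and [4]. Hua and Chen [5] conjectured that, for a constant covariance matrix, the algorithm converges for every α in between. They argued that leakage should merely slow the motion of the subspace, and they proved that convergence of the subspace forces the basis to become orthonormal.

The question behind that conjecture is whether leakage is harmless in tracking, which is the purpose of the algorithm. We show that it is not, even when the subspace to be tracked never moves and all eigenvalues outside it are arbitrarily small. The algorithm can converge to a stable periodic orbit that contains weak noise directions in place of signal directions. We call this a *false lock*.

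We know of no earlier result of this kind for the NIC algorithm. For a constant covariance matrix, the algorithm becomes scaled gradient descent for matrix factorization [6], [7] after a linear change of variables, and the guarantees in those papers concern a fixed matrix. The guarantees for drifting covariance matrices in [8] concern the power method and Oja's algorithm. Stabilization of an unstable state by a periodic input is the principle of vibrational control [9], and periodic inputs were used in [10] to disprove convergence of the Adam optimizer. Our treatment of the conjecture uses a topological obstruction to global convergence, an idea familiar from root finding [11].

## II. NIC Algorithm and the Tracking Problem

Let $C(k)$ be positive definite $n\times n$ matrices, and let $W(0)$ be a complex $n\times p$ matrix of rank $p<n$. With $c=1-\alpha$, the NIC algorithm is

$$W(k+1)=cW(k)+\alpha C(k)W(k)\left(W(k)^HC(k)W(k)\right)^{-1}.\tag{1}$$

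In its adaptive version, one data vector arrives per step, and

$$C(k)=\beta C(k-1)+y(k)y(k)^H\tag{2}$$

where β is the forgetting factor. We often omit $k$ and mark the next value by a superscript $+$. Coordinate vectors are denoted by $e_i$.

The rank of $W$ is preserved because $W^HW^+=cW^HW+\alpha I$. Multiplying $C(k)$ by a positive number does not change (1). Also, (1) commutes with right multiplication by unitary matrices, so it acts smoothly on the manifold of rank-$p$ matrices $P=WW^H$.

We choose coordinates in which the principal subspace $S$ is spanned by $e_1,\dots,e_p$. Let $X_1$ consist of the first $p$ rows of $W$ and $X_2$ of the others.

*Conjecture [5]:* Let $C$ be constant, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_n$, and let $0<\alpha<1$. Whenever $X_1(0)$ is nonsingular, $W(k)$ converges to an orthonormal basis matrix of $S$.

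For tracking, we consider a very favorable situation. Given $0<\rho<1$, call the sequence $C(k)$ *ρ-separated* if

$$C(k)=\Sigma(k)\oplus N(k),\qquad \|N(k)\|<\rho\,\lambda_{\min}(\Sigma(k))\tag{3}$$

for all $k$, where the signal block Σ is $p\times p$. Then $S$ is the principal subspace of every $C(k)$.

*Theorem 1:* Let $\alpha,\beta,\rho\in(0,1)$, $n=4$, and $p=2$. There is a periodic real data sequence $y(k)$ with the following properties.

1. The steady-state solution $C(k)=\sum_{j\ge0}\beta^jy(k-j)y(k-j)^T$ of (2) is ρ-separated.
2. For every $W(0)$ in a nonempty open set, the largest principal angle between the range of $W(k)$ and $S$ tends to $\pi/2$ exponentially fast.
3. This open set contains orthonormal matrices with $X_1(0)$ nonsingular from which, on the same data, the range converges to $S$ if α is replaced by one or by any sufficiently small positive number.

Without the restriction to rank-one updates, the failure can be made typical and nearly total.

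*Theorem 2:* Let $\alpha,\rho,\delta\in(0,1)$ and $p\ge2$. For every sufficiently large $m$ and $n=p+2m$, there is a deterministic, eventually periodic, real ρ-separated sequence with the following property. Let $W(0)$ be real or complex, and either have independent centered Gaussian entries of variance $1/n$ or be uniformly distributed among orthonormal matrices. With probability at least $1-\delta$, all but one of the $p$ principal angles between the range of $W(k)$ and $S$ tend to $\pi/2$.

*Theorem 3:* Let $C$ be constant and positive definite with $\lambda_p>\lambda_{p+1}$, and let $0<\alpha<1$. The conjecture holds for $C$ and α if and only if $\lambda_1=\lambda_p$.

Unlike the first two theorems, Theorem 3 does not assert that the failing starts have positive probability.

## III. The Conjecture and the Extreme Leakage Factors

We use two facts established in [5, Lemmas 1 and 2] for constant positive definite $C$, $0<\alpha<1$, and nonsingular $X_1(0)$. First, the singular values of $W(k)$ stay in a compact subset of $(0,\infty)$. Second, if $X_2(k)\to0$, then the singular values of $X_1(k)$ tend to one. It also follows from [5, eq. (9)] that the iterates of

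$$h(d)=cd+\alpha/d$$

tend to one uniformly on compact subsets of $(0,\infty)$.

Put $G=W^HW$, $M=W^HCW$, and $V=CWM^{-1}$. As in [5],

$$G^+=c^2G+2\alpha cI+\alpha^2V^HV,\qquad V^HV\preceq\|C\|M^{-1}.\tag{4}$$

*Proof of Theorem 3:* Take $C$ diagonal. The orthonormal basis matrices of $S$ form a compact manifold $\mathcal O$ of fixed points. At $X_1=I$, $X_2=0$, the linearization of (1) multiplies Hermitian perturbations of $X_1$ by $1-2\alpha$. It multiplies entry $(i,j)$ with $i>p$ by $c+\alpha\lambda_i/\lambda_j\in(0,1)$. Near $\mathcal O$, both the distance to $\mathcal O$ and the step length therefore decay geometrically. Hence, the set $\mathcal B$ of starts that converge to a point of $\mathcal O$ is open, and the limit is continuous on $\mathcal B$.

Suppose that $\lambda_1=\lambda_p=\lambda$. Then $X_1^+=X_1A$, where

$$A=cI+\alpha\lambda M^{-1}\succeq A_0=cI+\alpha G^{-1}.$$

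By (4), $G^+\preceq cGA_0+\alpha A$. For fixed $B\succ0$, the ratio $\det(B+\alpha A)/\det A$ decreases in $A$. Therefore,

$$\det G^+\le\det G\,\det A_0\,\det A.$$

The number $|\det X_1|^2/\det G\in(0,1]$ thus grows at each step by a factor of at least $\det A/\det A_0\ge1$, and these factors must tend to one. Since $G$ and $G^{-1}$ are bounded, $A-A_0\to0$, and so $\lambda G-M\to0$. This gives $X_2\to0$. The second fact above then shows that $W(0)\in\mathcal B$.

Suppose now that $\lambda_1>\lambda_p$ and that the conjecture holds. Then $\mathcal A=\{W:\det X_1\ne0\}$ lies in $\mathcal B$. Consider the continuous functions of the start

$$f_0=\frac{\det X_1(0)}{|\det X_1(0)|}\ \text{ on }\mathcal A,\qquad f_\infty=\det X_1(\infty)\ \text{ on }\mathcal B.$$

They have modulus one and agree on $\mathcal O$. Since $\mathcal A$ deformation retracts onto $\mathcal O$, they have the same winding number along every closed curve in $\mathcal A$.

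Let $W_\zeta$ have the columns $e_1+e_p+e_{p+1}$, $\zeta e_p+e_{p+1}$, and $e_2,\dots,e_{p-1}$. Its block $X_1$ has determinant $\pm\zeta$. After one step from $\zeta=0$, rows 1 and $p$ of the first two columns are

$$(c,\,0)+\frac{\alpha\lambda_i}{\lambda_1+\lambda_p}(1,\,-1),\qquad i=1,p,$$

and the other columns are unchanged. These two rows are independent, so $W_\zeta\in\mathcal B$ for every ζ, including zero. Along $|\zeta|=1$, the winding number of $f_\infty$ is therefore zero, while that of $f_0$ is one. This is a contradiction. ∎

The next lemma shows that the two extreme leakage factors behave well in tracking.

*Lemma 1:* Let $C(k)$ be ρ-separated with condition numbers at most χ. Let $W(0)$ be orthonormal with $\|X_2(0)\|_F<1$. Then the range of $W(k)$ converges to $S$ for $\alpha=1$ and for all sufficiently small $\alpha>0$.

*Proof:* The block $X_1(0)$ is nonsingular. For $\alpha=1$, each step replaces $X_2X_1^{-1}$ by $NX_2X_1^{-1}\Sigma^{-1}$, which multiplies its norm by at most ρ.

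For $2\chi\alpha\le1/2$, induction in (4) gives $\|G-I\|\le2\chi\alpha$. Put $f=\|X_2\|_F^2$, $M_1=X_1^H\Sigma X_1$, and $M_2=X_2^HNX_2$. Then

$$f^+\le c^2f+2\alpha c\,\mathrm{tr}\left(M_2(M_1+M_2)^{-1}\right)+4\chi^2\alpha^2f.$$

The trace increases in $M_2$ and decreases in $M_1$. By (3), it is at most

$$\rho\,\mathrm{tr}\left(X_2^HX_2\left(G-(1-\rho)X_2^HX_2\right)^{-1}\right)\le\frac{\rho f}{1-2\chi\alpha-(1-\rho)f}.$$

For $f\le f(0)<1$ and small α, this is at most $\theta f$, where $\theta<1$ does not depend on α. Hence, $f^+\le(1-2(1-\theta)\alpha+O(\alpha^2))f$, and $f\to0$. ∎

## IV. Construction of a False Lock

We begin with $n=4$, $p=2$, and real blocks Σ and $N$. Write

$$W=\begin{bmatrix}a&\xi\\ \eta^*&b\end{bmatrix}$$

where $a,b\in\mathbb R^2$ are nonzero, $\xi,\eta\in\mathbb C^2$, and $*$ denotes conjugation. Define

$$\mu_a=a^T\Sigma a,\quad \mu_b=b^TNb,\quad v=\Sigma a/\mu_a,\quad w=Nb/\mu_b.$$

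The set $\xi=\eta=0$ is invariant, and on it

$$a^+=ca+\alpha v,\qquad b^+=cb+\alpha w.\tag{5}$$

To first order in $(\xi,\eta)$, the diagonal of $M$ is unchanged, and $M_{12}=\mu_av^T\xi+\mu_bw^T\eta$. The linearization of (1) is therefore

$$\begin{aligned}\xi^+&=c\xi+\frac{\alpha}{\mu_b}(\Sigma-\mu_avv^T)\xi-\alpha(w^T\eta)v,\\ \eta^+&=c\eta+\frac{\alpha}{\mu_a}(N-\mu_bww^T)\eta-\alpha(v^T\xi)w.\end{aligned}\tag{6}$$

The pair $(\xi,\eta)=(a,-b)$ solves (6). Its multiples only rotate the basis and leave $P$ unchanged to first order. The pair $(e_2,0)$ at $a=e_1$ is the perturbation through which the algorithm should discover the missing signal direction. We will design data that map this perturbation to a mere rotation of the basis.

Call Σ *aligned* if $a$ is one of its eigenvectors, and similarly for $N$ and $b$. If Σ is aligned, a step keeps the direction of $a$ and replaces $\|a\|$ by $h(\|a\|)$. It multiplies the component of ξ orthogonal to $a$ by a positive number, and it only rescales a pair with $\xi\perp a$ and $\eta=0$.

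A *move* adds a real matrix $yy^T$ to either Σ or $N$ and then performs one step. It is *admissible* if the updated matrices satisfy (3). A Σ-move always preserves (3). Given $w$ with $w^Tb=1$ and a number $t>\mu=b^TNb$, the choice

$$y=(tw-Nb)/\sqrt{t-\mu}\tag{7}$$

gives $(N+yy^T)b=tw$. Thus, an $N$-move can prescribe $w$ and $\mu_b=t$, and a Σ-move can likewise prescribe $v$. This provides three admissible maneuvers.

* *Align.* Align Σ by one move, multiply it by a large factor using two moves along its eigenvectors, and then align $N$.
* *Turn.* When both blocks are aligned, rotate $a$ or $b$ by any angle $|\phi|<\pi/2$ using (7), and realign its block. Before turning $b$, multiply Σ by a large factor. The final norm of the turned vector tends to infinity as $|\phi|\to\pi/2$.
* *Reset.* When both blocks are aligned, pass to any sufficiently large multiple of another aligned pair that satisfies (3). This takes four moves along the eigenvectors, with those of Σ first.

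On a compact family of initial states, the large factors can be taken constant, so these maneuvers depend continuously on the state.

The following lemma is the core of the construction. When $b$ is very long, ξ can be made to decay at a rate close to $c$, while η decays more slowly. A small copy of ξ written into η therefore becomes large enough to cancel ξ later.

*Lemma 2:* Let $\Sigma=I$, $N=\mathrm{diag}(\varepsilon^2,\rho/2)$, $a=de_1$, and $b=e_1/\varepsilon$. For small $\varepsilon>0$ and $d$ near one, there is a sequence of admissible moves under which (6) takes $(e_2,0)$ to a multiple of $(a,-b)$. The sequence has a fixed length and depends continuously on $(\varepsilon,d)$.

*Proof:* With $D=\mathrm{diag}(\varepsilon,1)$, use $Db$, $D\eta$, and $D^{-1}ND^{-1}$ as new variables, and call them $b$, η, and $N$ again. Initially, $b=e_1$ and $N=\mathrm{diag}(1,\rho/2)$. The only change in (5) and (6) is that the terms carrying α in $b^+$ and $\eta^+$ are multiplied on the left by $D^2$. The equations are now smooth at $\varepsilon=0$. We first solve the problem for $(\varepsilon,d)=(0,1)$.

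In this case, $b_1^+=cb_1$ and $\eta_1$ stays zero. Admissibility means $N_{22}<\rho\lambda_{\min}(\Sigma)$. With $z=\eta_2$ and $\omega=w_2$, we have $b^+=cb+\alpha\omega e_2$ and

$$\begin{aligned}\xi^+&=c\xi+\frac{\alpha}{\mu_b}(\Sigma-\mu_avv^T)\xi-\alpha\omega zv,\\ z^+&=c\kappa z-\alpha\omega v^T\xi,\qquad \kappa=1+\frac{\alpha(N_{22}-\mu_b\omega^2)}{c\mu_a}>1.\end{aligned}\tag{8}$$

Let μ and $\omega_0$ denote the values that $\mu_b$ and ω would have in the current step without an update. Since $b_1>0$, an $N$-move can prescribe any ω and any $\mu_b=t>\mu$. By (7), it raises $N_{22}$ by the *cost*

$$(t\omega-\mu\omega_0)^2/(t-\mu).\tag{9}$$

After a step with values $(\omega,t)$, the next step has

$$\mu\ge c^2t,\qquad \mu\omega_0=\omega(ct+\alpha N_{22}),\tag{10}$$

with $\mu=c^2t$ if $\omega=0$. We proceed in four stages. The first three will have a total cost below $\rho/2$, so they are admissible because $\Sigma\succeq I$.

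**Stage 1) Write.** Make the Σ-move $y=(1,1)^T$. Then $a=(1,\alpha/2)^T$, ξ is a positive multiple of $e_2$, and $z=0$. In the next step, $v^T\xi>0$. An $N$-move with $t=2\mu$ and a small $\omega\ne0$ therefore makes $z\ne0$. Follow it by an $N$-move with $\omega=0$ and large $t$, and then align Σ by one move. We still have $z\ne0$, and the costs (9) are as small as we wish.

**Stage 2) Store.** Make $K$ successive $N$-moves with $\omega=0$ and the same large $t=t_*$. By (9) and (10), these moves are possible and cost nothing. Since $\|a\|\to1$ and $N_{22}\ge\rho/2$, we have $\kappa\ge\kappa_0$ for some $\kappa_0>1$ independent of $K$ and $t_*$. Choose $t_*$ so that

$$c+\alpha\|\Sigma\|/t_*<c\kappa_0.$$

By (8), the final ratio $r=\|\xi\|/|z|$ tends to zero as $K\to\infty$.

**Stage 3) Cancel.** Make a Σ-move with a fixed $y$ that is neither parallel nor orthogonal to $a$. Then $a$ is not an eigenvector of Σ, and neither is $(cI+\alpha\Sigma/\mu_a)a$. In the next step, $v$ is therefore not parallel to $a^+$. This holds uniformly for large $K$, because $a$ has a limit in Stage 2.

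Let that next step be an $N$-move with $t=2\mu$. By (8), $\xi^+$ is affine in ω with slope $-\alpha zv$. A unique value $\omega=\omega_c=O(r)$ makes $\xi^+$ a multiple of $a^+$, at a cost of $O(r^2)$. Now align Σ by one move, and then make an $N$-move with $\omega=0$ and large $t$.

By (10), these four steps have $\omega=O(r)$, and $\mu_b$ is bounded below independently of $K$. For large $K$, (8) thus gives $z\ne0$ and $\|\xi\|<|z|/2$ at the end. Fix such a $K$.

**Stage 4) Erase.** From now on, Σ stays aligned and $\xi=xa/\|a\|$. With $u=\alpha\omega/(c\|a\|)$, (8) becomes

$$x^+=c(x-uz),\qquad z^+=c(\kappa z-ux).\tag{11}$$

Fix $q\in(1,3/2)$ close to one. Multiply Σ by a large factor σ in two moves. The ratio $s=x/z$ still satisfies $|s|<1/2$. In each of the two remaining steps, $a$ and $\mu_a/\sigma$ do not depend on $q$ or σ.

Make an $N$-move with $t=2\mu$ and

$$u=(s-q\kappa)/(1-qs).$$

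Here κ depends on $u$, but $\kappa=1+O(1/\sigma)$ for bounded $u$. For large σ, the intermediate value theorem gives a solution in $[-14,0)$. By (11),

$$x^+=qz^+,\qquad z^+=cz\,\frac{\kappa-s^2}{1-qs}\ne0.$$

The resulting $N$ and $b$ are bounded as $\sigma\to\infty$.

In the last move, take $u=q$. Then $\omega>0>\omega_0$ by (10). By (9), the updated value of $N_{22}-t\omega^2$ is

$$N_{22}^{\rm old}-\mu\omega_0^2+\frac{t\mu(\omega-\omega_0)^2}{t-\mu}.$$

Hence, κ has a negative derivative in $t$, tends to infinity as $t\downarrow\mu$, and equals $1+O(1/\sigma)$ at $t=2\mu$. Choose $t\in(\mu,2\mu)$ with $\kappa=q^2$. Then (11) gives $x^+=z^+=0$. The final value of $N_{22}$ is $c(q^2-1)\mu_a/\alpha+O(1)$. This is less than ρσ if $q$ is close enough to one and σ is then large enough, so Stage 4 is admissible.

It remains to vary $(\varepsilon,d)$. Take as unknowns $\omega_c$ and the parameters $(\omega,t)$ of the last move. Let them determine the two corresponding update vectors through (7), evaluated at the states just constructed. Keep all other update vectors fixed in the scaled variables. We need the final values to satisfy

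$$\xi+(\eta_1/b_1)a=0,\qquad \eta_2-(\eta_1/b_1)b_2=0.\tag{12}$$

At $(\varepsilon,d)=(0,1)$, these three equations read $\xi=0$, $z=0$. We check their Jacobian at our solution.

The component of ξ orthogonal to $a$ has a nonzero derivative in $\omega_c$, because all later steps multiply it by positive numbers. Its derivatives in the other two unknowns vanish. Those two unknowns are local coordinates for $(u,\kappa)$, and the Jacobian determinant of (11) in $(u,\kappa)$ is $-c^2z^2\ne0$. The Jacobian of (12) is thus block triangular and nonsingular.

The implicit function theorem gives a continuous solution for $(\varepsilon,d)$ near $(0,1)$. Admissibility consists of finitely many strict inequalities, so it persists. ∎

We next close these moves into a loop. Put $\Sigma_*=\mathrm{diag}(2,1)$ and $N_*=\mathrm{diag}(\rho/2,\rho/4)$.

*Lemma 3:* There are a closed square Ω centered at $(1,1)$, a constant Γ, and a sequence of $L$ admissible moves, continuous in $(d_1,d_2)\in\Omega$, that lead from

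$$(\Sigma,N,a,b)=(\Sigma_*,N_*,d_1e_1,d_2e_1)\quad\text{to}\quad(\Gamma\Sigma_*,\Gamma N_*,d_1'e_1,d_2'e_1)$$

with $d_1',d_2'>0$. Under these moves, (6) takes $(e_2,0)$ to a multiple of $(a,-b)$.

*Proof:* Turn $b$ by a fixed angle close to $\pi/2$, and take the first axis of the noise plane along the new $b$. Reset to a multiple of the matrices in Lemma 2, with $1/\varepsilon$ equal to the norm that $b$ will have after the reset. That norm does not depend on the target matrices, since all four steps are aligned. Now ε is small, and $\|a\|$ is near one if Ω is small. The pair $(e_2,0)$ has only been rescaled, because Σ has stayed aligned.

Apply Lemma 2 and align. Bring each of $a$ and $b$ back to its original direction by three equal turns, and reset to $(\Gamma\Sigma_*,\Gamma N_*)$. Multiples of $(a,-b)$ keep that form throughout. ∎

A *cycle* consists of a *rest* of $J$ moves followed by this loop. The first four moves of the rest multiply $\Sigma_*\oplus N_*$ by

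$$\gamma=\beta^{-(J+L)}/\Gamma,\tag{13}$$

raising the diagonal entries in order from the largest to the smallest. We take $J$ large, so that $\gamma\ge1$. The other moves of the rest have $y=0$. Throughout the rest, (3) holds, and each diagonal entry is at most half of the preceding one.

For large $J$, the continuous map $(d_1,d_2)\mapsto(h^J(d_1'),h^J(d_2'))$ sends Ω into itself. It has a fixed point by Brouwer's theorem, and we use the loop that belongs to this point. The cycle then returns $(a,b)=(d_1'e_1,d_2'e_1)$ to itself.

To treat both theorems together, let $p\ge2$, $m\ge p-1$, and $n=p+2m$. For $l=2,\dots,p$, *copy $l$* of the cycle replaces each pair $(\Sigma,N)$ by

$$C=\Sigma^{(l)}\oplus(N\otimes I_m).$$

Here $\Sigma^{(l)}$ acts as Σ on the span of $e_1,e_l$ and as $\lambda_{\min}(\Sigma)$ on the other coordinate vectors of $\mathbb C^p$. These matrices satisfy (3). One *period* consists of the $p-1$ copies in succession. For $a\in\mathbb R^p$ and $b\in\mathbb R^2$, define

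$$\mathcal M(a,b)=\left\{aa^T\oplus(bb^T\otimes\Pi)\right\}$$

where Π ranges over the orthogonal projectors of rank $p-1$ on $\mathbb C^m$. On these matrices $P$, a step acts by (5) and keeps Π fixed. The range of each of them has $p-1$ principal angles with $S$ equal to $\pi/2$. The set $\mathcal M=\mathcal M(d_1'e_1,d_2'e_1)$ is a compact manifold of fixed points of the period map.

*Lemma 4:* Let Ω be small enough and then $J$ large enough. Under iteration of the period map, every $P$ in an open set $\mathcal U\supset\mathcal M(e_1,e_1)$ approaches $\mathcal M$ exponentially fast.

*Proof:* By the unitary symmetry of $\mathbb C^m$, it suffices to linearize at a diagonal Π. During each rest, both $P$ and $C$ are then diagonal. Call an index $j$ *occupied* if $P_{jj}>0$. A tangent vector at $P$ is a Hermitian matrix determined by its entries $(i,j)$ with $j$ occupied. On the occupied block, (1) reads $P^+=c^2P+2\alpha cI+\alpha^2P^{-1}$ to first order. A step of the rest multiplies entry $(i,j)$ by

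$$\begin{cases}c^2-\dfrac{\alpha^2}{P_{ii}P_{jj}},& i\text{ occupied},\\[2ex] \left(c+\dfrac{\alpha}{P_{jj}}\right)\left(c+\dfrac{\alpha C_{ii}}{C_{jj}P_{jj}}\right),& i\text{ unoccupied}.\end{cases}\tag{14}$$

Consider the entries for which $j$ is an occupied noise index. Let $E_u$ be spanned by those with $2\le i\le p$. Let $E_0$ be spanned by those for which $i$ is an unoccupied index of $e_1\otimes\mathbb C^m$. The space $E_0$ consists of the variations of Π.

Every entry outside $E_u+E_0$ has either $i$ occupied or $C_{ii}/C_{jj}\le1/2$. The occupied diagonal entries of $P$ tend to one, and $|c^2-\alpha^2|<1$. By (14), the derivative of the rest on the quotient by $E_u+E_0$ therefore tends to zero as $J\to\infty$, uniformly over Ω.

The derivative of the loop is bounded over Ω, independently of $J$, and it preserves $E_0$. An entry of $E_u$ corresponds to adding a multiple of $e_i$ to one noise column $b\otimes u$ of $W$. In copy $l\ne i$, this perturbation is only rescaled, since $e_i$ is an eigenvector of $C$ orthogonal to the range of $W$. In copy $l=i$, it obeys (6), with $\eta^*\otimes u$ appearing in the first column. By Lemma 3, it ends as the zero perturbation of $P$.

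Thus, the derivative of the period map vanishes on $E_u$ and, for large $J$, is a contraction on the quotient by $E_u+E_0$. Its spectral radius on the quotient by the tangent space $E_0$ of $\mathcal M$ is less than one. Some power of the period map therefore at least halves the distance to $\mathcal M$ in a neighborhood of $\mathcal M$. Hence, the basin $\mathcal U$ of $\mathcal M$ is open, and the approach is exponential.

To see that $\mathcal U$ contains $\mathcal M(e_1,e_1)$, we follow real pairs $(a,b)$ under (5). Choose a small closed ball $B$ around $(e_1,e_1)$ and a small Ω such that $B$ contains $(d_1e_1,d_2e_1)$ for all $(d_1,d_2)\in\Omega$. All copies of all loops then map $B$, with a common Lipschitz constant, into one compact set on which $a_1,b_1>0$. The same remains true after the first four moves of a rest, uniformly in γ, because only the ratios of the diagonal entries of each block enter (5).

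During the remainder of the rest, $(a,b)\to(e_1,e_1)$ by Theorem 3 with $p=1$. The Jacobian at this fixed point has norm less than one. The convergence is therefore uniform on compact sets, and the derivative of the iterated map tends to zero uniformly on them. For large $J$, each loop followed by a rest is thus a contraction of $B$ into itself, with the fixed point $(d_1e_1,d_2e_1)$. Since the first rest leaves $(e_1,e_1)$ unchanged, the claim follows. ∎

*Proof of Theorem 1:* Take $p=2$, $m=1$, and $T=J+L$. Repeat the cycle, scaling the update vectors along with the matrices. By (13), this gives

$$\hat C(k)=\hat C(k-1)+\hat y(k)\hat y(k)^T,\qquad \hat C(k+T)=\beta^{-T}\hat C(k).$$

The sequences $C(k)=\beta^k\hat C(k)$ and $y(k)=\beta^{k/2}\hat y(k)$ are periodic and satisfy (2). The periodic solution of (2) is the steady-state one, which proves the first assertion. Scaling does not affect (1), so Lemma 4 proves the second. For small $\phi>0$, the open set contains $W(0)=[e_1,\ e_2\sin\phi+e_3\cos\phi]$. This start is orthonormal, its block $X_1$ is nonsingular, and $\|X_2\|_F=\cos\phi<1$. Lemma 1 proves the third assertion. ∎

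This false lock does not require exact data. In Theorem 1, $\mathcal M$ is a single point, and a power of the period map sends each small ball around it into the ball of half the radius. Once the ball is fixed, it is still mapped into itself under all sufficiently small perturbations of α and of the $C(k)$, uniform in $k$ and not necessarily periodic. An orbit in that ball keeps its largest principal angle near $\pi/2$ forever.

*Proof of Theorem 2:* Apply Lemma 4 with $m=2p$ and any β, and use the resulting $2\times2$ matrices for every $m\ge2p$. Begin with

$$C(0)=\mathrm{diag}(\sqrt n,1,\dots,1)\oplus(\rho/2)I.$$

Continue with $T_0$ steps of $C_1=\mathrm{diag}(2,1,\dots,1)\oplus(N_*\otimes I_m)$, and then repeat the period forever.

Split $X_2(0)$ into its two $m\times p$ blocks $Z_1,Z_2$. Take the polar decomposition $[Z_1,Z_2]=Q[R_1,R_2]$, where $Q$ is $m\times2p$. The isometry $I_p\oplus(I_2\otimes Q)$ intertwines each $C(k)$ with the matrix obtained by replacing $I_m$ by $I_{2p}$. We may therefore follow the orbit in the fixed dimension $5p$, with $R_1,R_2$ in place of $Z_1,Z_2$.

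For a Gaussian start, $[R_1,R_2]\to I/\sqrt2$ in probability as $m\to\infty$, and $\sqrt nX_1(0)$ is a standard Gaussian matrix. The same limits hold for an orthonormal start, which is a Gaussian start multiplied by $G^{-1/2}\to I$. Hence, $M(0)\to(\rho/2)I$, and $W(1)$ converges in distribution. The limit has first row $(2\alpha/\rho)g$, with $g$ standard Gaussian. Its rows $2,\dots,p$ are zero, and its two noise blocks form $I/\sqrt2$ when placed side by side.

Almost surely, $g\ne0$. Multiply the limit matrix on the right by a unitary matrix that takes $g$ to $(\|g\|,0,\dots,0)$. Only the first column then has a signal component, and this component lies along $e_1$. Column $j$ has the noise component $(e_1\otimes u_j+e_2\otimes u_j')/\sqrt2$, where the $2p$ vectors $u_j,u_j'$ are orthonormal.

The columns thus lie in mutually orthogonal invariant subspaces of $C_1$, so under $C_1$ each follows (1) with $p=1$. By Theorem 3, up to phases, the first tends to $e_1$ and the others tend to $e_1\otimes u_j$. Hence, $P$ converges to a point of $\mathcal M(e_1,e_1)$.

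Choose $T_0$ so that this limiting orbit lies in $\mathcal U$ after $T_0$ steps with probability greater than $1-\delta$. Since $\mathcal U$ is open and the steps are continuous, convergence in distribution gives the same bound for all sufficiently large $m$. Lemma 4 completes the proof. ∎

## V. Conclusions

Leakage does more than slow the NIC algorithm. For a constant positive definite covariance matrix, a nonsingular initial projection guarantees convergence exactly when the principal eigenvalues are equal. For time-varying covariance matrices and $p\ge2$, every fixed leakage factor strictly between zero and one admits a stable false lock, and no eigenvalue gap prevents it. In high dimension, random initialization does not prevent it either.

Our data depend on α, their noise block is colored and varies in time, and we have not bounded their period or condition number. It remains open how large these must be for a false lock to exist, and whether the linear-complexity implementation based on projection approximation has the same defect.

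## References

[1] Y. Miao and Y. Hua, "Fast subspace tracking and neural network learning by a novel information criterion," *IEEE Trans. Signal Processing*, vol. 46, pp. 1967–1979, July 1998.

[2] Y. Hua, Y. Xiang, T. Chen, K. Abed-Meraim, and Y. Miao, "A new look at the power method for fast subspace tracking," *Digital Signal Processing*, vol. 9, pp. 297–314, Oct. 1999.

[3] B. Yang, "Projection approximation subspace tracking," *IEEE Trans. Signal Processing*, vol. 43, pp. 95–107, Jan. 1995.

[4] W. Liu, W.-Y. Yan, V. Sreeram, and K. L. Teo, "Global convergence analysis for the NIC flow," *IEEE Trans. Signal Processing*, vol. 49, pp. 2422–2430, Oct. 2001.

[5] Y. Hua and T. Chen, "On convergence of the NIC algorithm for subspace computation," *IEEE Trans. Signal Processing*, vol. 52, no. 4, Apr. 2004.

[6] T. Tong, C. Ma, and Y. Chi, "Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent," *J. Machine Learning Research*, vol. 22, 2021.

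[7] B. Li, L. Zhang, A. Mokhtari, and N. He, "On the crucial role of initialization for matrix factorization," arXiv:2410.18965, 2024.

[8] D. Bienstock, M. Jeong, A. Shukla, and S.-Y. Yun, "Robust streaming PCA," in *Advances in Neural Information Processing Systems*, 2022.

[9] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Automatic Control*, vol. 25, pp. 755–762, Aug. 1980.

[10] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *Proc. Int. Conf. Learning Representations*, 2018.

[11] C. McMullen, "Braiding of the attractor and the failure of iterative algorithms," *Inventiones Mathematicae*, vol. 91, pp. 259–272, 1988.
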